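# Self-Exploration by a Constant Gain under Fixed Sparse Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant feedback gain $K$ shows a learner only the closed-loop matrix $A+BK$. We ask whether the optimal constant gain of a given sparse system nonetheless reveals that system. Physical systems have tied and repeated coefficients, so we keep the system fixed and vary only the cost.

For a controllable continuous-time system with $d$ states and a positive definite cost with diagonal control weights, we give a test consisting of two polynomial gcd computations. If it is passed, two things hold for all but finitely many values of a single control weight. First, every minor of the Riccati solution is nonzero. Second, if $B$ has full column rank and $[A\ B]$ has at most $d-1$ nonzeros per row, no other system that sparse has the same closed loop under the optimal gain. The bound $d-1$ is sharp.

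Every connected system satisfying a non-resonance condition passes the test for almost every diagonal cost. This includes every connected controllable network of undamped oscillators. Under the conditions of the uniqueness statement, a certainty-equivalent agent almost surely stops exploring after finitely many probes and has $O(\log T)$ regret on one infinite trajectory, with system-dependent constants.

# 1 Introduction

## 1.1 Learning from a Closed Loop

Under the feedback $u=Kx$, the systems $(A,B)$ and $(A+\delta K,\,B-\delta)$ generate the same trajectories for every matrix $\delta$. Kirschstein (2026), who studies learning to control row-sparse systems, avoids this ambiguity by working on a finite horizon. There the optimal gain varies in time and separates $A$ from $B$, a property called *self-exploration* (Basei et al., 2022). The thesis expects that an infinite horizon would require persistent excitation.

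However, the impostor $(A+\delta K,\,B-\delta)$ need not be sparse. Whether a sparse impostor exists depends on determinants formed from the optimal gain, which is itself a nonlinear function of the unknown system. This suggests our question:

> *For a given sparse system, does the constant optimal gain exclude the same sparse alternatives as the time-varying one?*

The word *given* matters. The spring chain and the power grid of the thesis have entries equal to one and stiffness rows that sum to zero. They form a null set within their sparsity patterns, so a theorem about generic entries would not apply to them. Nor does the pattern decide the question. Section 6.3 exhibits a connected controllable system for which the answer is negative under every diagonal cost.

We show that the answer is positive under an explicit algebraic condition, once finitely many values of one cost weight are excluded.

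## 1.2 Related Work

### 1.2.1 Regret and Closed-Loop Identifiability

The results in this subsection are in discrete time. For unstructured systems the optimal regret has order $\sqrt T$ (Simchowitz & Foster, 2020). Ibrahimi et al. (2012) obtain this order, up to logarithms, for row-sparse systems. Polylogarithmic regret is possible if $B$ is known, or if $A$ is known and the optimal gain is non-degenerate (Cassel et al., 2020).

The idea that sparsity could play a similar role is due to Faradonbeh et al. (2020). They prove almost-sure $O(\log^2T)$ regret under an identifiability inequality, which remains a hypothesis. Lee et al. (2024) assume that the optimal policy excites the unknown parameters.

The sharpest results are recent. Liu (2026) shows that *controller identifiability* separates logarithmic from square-root local minimax regret in affine model classes. Vignola et al. (2026) prove $O(\log^2T)$ expected regret under that condition. They verify it from prior knowledge, for example when $B$ is known, or when its range is known and the control is free.

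These works reduce the regret question to a condition on the optimal gain. We prove a global form of that condition, in continuous time, for fixed systems in which both matrices and their supports are unknown.

### 1.2.2 The Structure of Riccati Solutions

McCurdy et al. (2026) give conditions on the parameters under which the optimal gain is completely decentralised. Boege et al. (2024) characterise conditional independence for the Lyapunov equation on graphs with self-loops, which amounts to deciding which almost-principal minors vanish identically. We know of no earlier result that controls all minors of a Riccati solution while only one scalar varies.

Our proof combines three classical ideas: the escape of closed-loop poles under cheap control (Kwakernaak, 1976), the use of monodromy to prove general position (Harris, 1980), and Rado's (1942) transversal theorem.

## 1.3 Contributions and Outline

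Chapter 2 collects background and Chapter 3 sets up the problem. Throughout, the system is controllable, the cost is positive definite, and the control cost is diagonal.

- **General position from one weight (Chapter 4).** Under a gcd test, the graph of the Riccati solution is transversal to any prescribed subspace for all but finitely many values of one control weight (Theorem 1). Connected non-resonant systems pass the test for almost every diagonal cost (Theorem 2). These are the main results.
- **Logarithmic regret with finitely many probes (Chapter 5).** Suppose the cost is one of those just described, $B$ has full column rank, and each row has fewer than $d$ nonzeros. Then exploration almost surely ends and the regret is $O(\log T)$ (Theorem 3).
- **Verification for model classes (Chapter 6).** We treat controllable oscillator networks, single-input diffusion networks, and almost every system on a connected controllable pattern.

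# 2 Background

Let $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times p}$, $Q\succ0$ and $R\succ0$. The associated Hamiltonian matrix is

$$H=\begin{bmatrix}A&-BR^{-1}B^\top\\-Q&-A^\top\end{bmatrix}.$$

Its characteristic polynomial is even.

**Theorem B.1** (Lancaster & Rodman, 1995). *If $(A,B)$ is controllable, the equation $A^\top P+PA-PBR^{-1}B^\top P+Q=0$ has a unique solution $P\succ0$. The optimal gain $K=-R^{-1}B^\top P$ is stabilising and depends smoothly on $(A,B)$. The matrix $H$ has no imaginary eigenvalues, and its stable invariant subspace is the column space of $\begin{bmatrix}I\\P\end{bmatrix}$.*

**Lemma B.2** (Hautus test; Hespanha, 2018). *The pair $(A,B)$ is controllable if and only if $[A-\lambda I\ \ B]$ has rank $d$ for every $\lambda\in\mathbb C$.*

**Theorem B.3** (Rado, 1942). *Finite subsets $Y_1,\dots,Y_d$ of a vector space have linearly independent representatives $y_i\in Y_i$ if and only if $\dim\operatorname{span}\bigcup_{i\in J}Y_i\ge|J|$ for every $J\subseteq[d]$.*

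# 3 Method

We state the control problem, give an algorithm, and isolate the property of the cost on which the algorithm relies.

## 3.1 Problem Formulation

**Dynamics.** The agent continuously observes one trajectory of

$$\mathrm dx=\Theta_\star z\,\mathrm dt+\sigma\,\mathrm dw,\qquad \Theta_\star=[A\ B],\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\qquad x(0)=x_0 .$$

Here $d\ge2$, $\sigma>0$, and $w$ is a standard Brownian motion in $\mathbb R^d$. The pair $(A,B)$ is controllable and unknown. We write $\theta_{\star,i}$ for row $i$ of $\Theta_\star$, viewed as a column vector, and $b_l$ for column $l$ of $B$.

**Sparsity.** The class $\mathcal M_s$ consists of the $d\times(d+p)$ matrices with at most $s$ nonzeros in each row.

**Cost.** The matrices $Q\succ0$ and $R=\operatorname{diag}(r_1,\dots,r_p)\succ0$ are known. We call the cost *diagonal* if $Q$ is diagonal too. Let $P$ and $K_\star$ be as in Theorem B.1.

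**Regret.** We use the pathwise regret

$$\mathcal R_T=\int_0^T(u-K_\star x)^\top R\,(u-K_\star x)\,\mathrm dt .$$

By Itô's formula, this is the excess over the optimal average cost, up to boundary terms and a stochastic integral:

$$\int_0^T(x^\top Qx+u^\top Ru)\,\mathrm dt-T\sigma^2\operatorname{tr}P=\mathcal R_T-\big[x^\top Px\big]_0^T+2\sigma\int_0^Tx^\top P\,\mathrm dw .$$

## 3.2 The Algorithm

We modify the doubling version of Kirschstein's SAMBL in two ways. The $\ell_1$ penalty becomes a sparsity constraint. The agent also probes whenever its data are insufficient, in the spirit of Lai & Wei (1987).

Epoch $m\ge1$ is the interval $[T_m,T_{m+1})$, where $T_m=2^m$. Before time $T_1$ the control is zero. Define

$$V_m=I+\int_0^{T_m}zz^\top\mathrm dt,\qquad \tilde\theta_{m,i}=V_m^{-1}\int_0^{T_m}z\,\mathrm dx_i,\qquad \beta_m=m+\log\det V_m .$$

With $\|v\|_V^2=v^\top Vv$, the sparse confidence set is

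$$\mathcal C_m=\big\{\Theta\in\mathcal M_s:\ \|\theta_i-\tilde\theta_{m,i}\|_{V_m}\le\beta_m\text{ for all }i\big\}.$$

The probing signal $\eta:[0,1]\to\mathbb R^p$ has coordinates $\eta_l(t)=\mathbb 1\{t\ge l/(p+1)\}$.

> **Algorithm 1.** Input: $s$, $Q$, $R$. At the start of each epoch $m$:
>
> 1. If $\mathcal C_m$ is nonempty and has diameter at most $1/m$, let row $i$ of $\hat\Theta_m$ minimise $\|\theta-\tilde\theta_{m,i}\|_{V_m}$ over all $s$-sparse $\theta$.
> 2. Otherwise *probe*: play $u(t)=m\,\eta(t-T_m)$ for one time unit, and let $\hat\Theta_m$ be an ordinary least-squares estimate from that time unit alone.
> 3. For the rest of the epoch play $u=K_mx$, where $K_m$ is the optimal gain for $\hat\Theta_m$. Use $K_m=0$ if $\hat\Theta_m$ is not controllable.

The algorithm needs no initial stabilising gain and no lower bound on the nonzero entries.

## 3.3 Identifiability Considerations

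Under optimal play the regressor is $z=Lx$, where

$$L=\begin{bmatrix}I\\K_\star\end{bmatrix}=F\begin{bmatrix}I\\P\end{bmatrix},\qquad F=\begin{bmatrix}I&0\\0&-R^{-1}B^\top\end{bmatrix}. \tag{3.1}$$

A perturbation $v$ of a row is therefore invisible exactly when $v^\top L=0$.

On a finite horizon with no terminal cost, $P$ is replaced by a matrix $P(t)$ that vanishes at the final time and is positive definite before it. There, $v$ is invisible exactly when $v^\top F=0$. The following definition asks that the two notions agree in sparse directions.

**Definition 1.** The cost is *revealing* if $\operatorname{rank}EL=\operatorname{rank}EF$ for every matrix $E$ formed from at most $d$ rows of $\begin{bmatrix}I_{d+p}\\\Theta_\star\end{bmatrix}$.

Let $\Sigma\succ0$ be the stationary state covariance under $K_\star$.

**Proposition 1** (Consequences of a revealing cost). *Suppose the cost is revealing.*

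*(i) For all $U\subseteq[p]$ and $J\subseteq[d]$, we have $\operatorname{rank}(K_\star)_{U,J}=\min\{\operatorname{rank}B_{:,U},\,|J|\}$.*

*(ii) A system $\Theta\in\mathcal M_{d-1}$ satisfies $\Theta L=\Theta_\star L$ if and only if $\Theta F=\Theta_\star F$.*

*(iii) If $B$ has full column rank, there is $\kappa>0$ such that*

$$v^\top L\Sigma L^\top v\ge\kappa\|v\|^2 \tag{3.2}$$

*whenever $v=\theta-\theta_{\star,i}$ with $i\in[d]$ and $\|\theta\|_0\le d-1$. In particular, no $\Theta\in\mathcal M_{d-1}\setminus\{\Theta_\star\}$ satisfies $\Theta L=\Theta_\star L$.*

*Proof.* (i) Let $S$ index the states outside $J$ and the inputs in $U$. The corresponding rows of $L$ and $F$ satisfy

$$\operatorname{rank}L_S=d-|J|+\operatorname{rank}(K_\star)_{U,J},\qquad \operatorname{rank}F_S=d-|J|+\operatorname{rank}B_{:,U}.$$

By (3.1), $\operatorname{rank}L_S\le\min\{d,\operatorname{rank}F_S\}$. Applying Definition 1 to that many independent rows of $F_S$ gives equality.

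(ii) Let the rows of $E$ be $\theta_{\star,i}^\top$ and the at most $d-1$ coordinate vectors on the support of $\theta_i$. The left kernel of $EF$ is contained in that of $EL$. The ranks agree, so the kernels coincide. Since $\theta_i-\theta_{\star,i}$ lies in the row space of $E$, it annihilates $L$ if and only if it annihilates $F$.

(iii) Now $F$ has full row rank, so $L^\top$ is injective on each of the row spaces in (ii). There are finitely many of them, and compactness of their unit spheres gives $\kappa$. ∎

By (ii), the constant gain excludes exactly those $(d-1)$-sparse alternatives that the time-varying gain excludes. The bound $d-1$ cannot be raised for any system, because $[A+BK_\star\ \ 0]\in\mathcal M_d$ has the same closed loop as $\Theta_\star$.

# 4 Identifiability Analysis

This chapter shows when costs are revealing. As one input becomes free, exactly one pair $\pm\lambda$ of eigenvalues of $H$ escapes to infinity. Continuing the weight around that limit exchanges the two eigenvalues. We deduce that no algebraic relation can distinguish the stable eigenvectors from any other choice of one eigenvector per pair. Rado's theorem then supplies a choice in general position.

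## 4.1 Assumptions

Fix $A$, $B$, $Q$ and $r_2,\dots,r_p$, and let $\gamma=1/r_1$ vary. The inputs may be numbered in any order. Since $\gamma$ enters $H$ through a term of rank at most one,

$$\chi(\lambda,\gamma):=\det(\lambda I-H)=\phi(\lambda)+\gamma\,\psi(\lambda).$$

Both $\phi$ and $\psi$ are even, and $\phi$ is monic of degree $2d$. The coefficient of $\lambda^{2d-2}$ in $\chi$ is $-\tfrac12\operatorname{tr}H^2$, where

$$\tfrac12\operatorname{tr}H^2=\operatorname{tr}A^2+\operatorname{tr}(R^{-1}B^\top QB)=\gamma\,b_1^\top Qb_1+\text{const}. \tag{4.1}$$

Thus $\psi$ has degree exactly $2d-2$ when $b_1\ne0$. The roots of $\phi$ are the eigenvalues of $H$ when the first input is unavailable. The roots of $\psi$ are the finite limits of the eigenvalues as that input becomes free.

**Assumption 1** (Pole test). We have $b_1\neq0$ and $\gcd(\phi,\psi)=\gcd(\psi,\psi')=1$.

## 4.2 Flipping a Single Pole

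Let $\mathbb L$ be a splitting field of $\chi$ over $\mathbb C(\gamma)$, and let $G$ be its Galois group.

**Lemma 1** (Sign changes). *Under Assumption 1, $\chi$ has $2d$ distinct roots $\pm\lambda_1,\dots,\pm\lambda_d$ in $\mathbb L$, and $G$ permutes them transitively. For each $i$, some element of $G$ exchanges $\lambda_i$ with $-\lambda_i$ and fixes all other roots.*

*Proof.* The polynomial $\chi$ has degree one in $\gamma$ with coprime coefficients, so it is irreducible in $\mathbb C[\lambda,\gamma]$. By Gauss's lemma it is irreducible over $\mathbb C(\gamma)$. Hence its roots are distinct and $G$ is transitive.

Put $\epsilon=1/\gamma$ and embed $\mathbb L$ in an algebraic closure of the field $\mathbb C((\epsilon))$ of formal Laurent series. The roots of $\chi$ solve $\psi+\epsilon\phi=0$. By the implicit function theorem, each of the $2d-2$ simple roots of $\psi$ extends uniquely to a solution in $\mathbb C[[\epsilon]]$. By evenness and uniqueness these solutions form $d-1$ opposite pairs, say $\pm\lambda_1,\dots,\pm\lambda_{d-1}$.

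The sum $\sum_i\lambda_i^2$ equals (4.1). Hence $\lambda_d^2$ lies in $\mathbb C((\epsilon))$ and has a simple pole, so it is not a square in that field. The nontrivial automorphism of the quadratic extension $\mathbb C((\epsilon))(\lambda_d)$ restricts to an element of $G$ that flips only $\pm\lambda_d$. By transitivity, its conjugates flip each of the other pairs. ∎

Next we attach eigenvectors to the roots. Since $\lambda_1$ is a simple eigenvalue, $\operatorname{adj}(\lambda_1I-H)\ne0$. Choose a column $h(\lambda)\in\mathbb R[\lambda,\gamma]^{2d}$ of $\operatorname{adj}(\lambda I-H)$ with $h(\lambda_1)\neq0$. Then

$$(\lambda I-H)\,h(\lambda)=0\quad\text{whenever }\chi(\lambda,\gamma)=0. \tag{4.2}$$

By transitivity, $h$ is nonzero at every root. The vectors $h(\pm\lambda_i)$ are therefore a basis of $\mathbb L^{2d}$.

**Lemma 2** (Every selection is independent). *Under Assumption 1, let $C\in\mathbb R[\gamma]^{d\times2d}$ have rank $d$ over $\mathbb R(\gamma)$, and put $y(\lambda)=Ch(\lambda)$. For every $\varepsilon\in\{\pm1\}^d$,*

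$$\det\big[\,y(\varepsilon_1\lambda_1)\ \cdots\ y(\varepsilon_d\lambda_d)\,\big]\ne0\quad\text{in }\mathbb L .$$

*Proof.* For $J\subseteq[d]$ define

$$f(J)=\dim\operatorname{span}_{\mathbb L}\{y(\lambda_i),\,y(-\lambda_i):i\in J\}-|J| .$$

We have $f(\emptyset)=0$. Since $C$ has rank $d$ and the eigenvectors form a basis, also $f([d])=0$.

The function $f$ is submodular, meaning that $f(J\cup J')+f(J\cap J')\le f(J)+f(J')$. A union of minimisers is thus a minimiser, so there is a unique largest minimiser $J_\star$.

The group $G$ permutes the $d$ pairs transitively. It fixes the coefficients of $y$, and field automorphisms preserve rank, so $G$ preserves $f$. It therefore preserves $J_\star$, which must be $\emptyset$ or $[d]$. In both cases $\min f=0$.

Theorem B.3, applied to $Y_i=\{y(\lambda_i),y(-\lambda_i)\}$, now gives one sign vector with a nonzero determinant. The automorphisms of Lemma 1 map this determinant to that of any other sign vector. ∎

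## 4.3 Main Result

**Theorem 1** (General position from one weight). *Suppose Assumption 1 holds. Let $C$ be any real matrix with $2d$ columns whose entries are constants or polynomials in $\gamma=1/r_1$. For all but finitely many $r_1>0$,*

$$\operatorname{rank}\,C\begin{bmatrix}I\\P\end{bmatrix}=\min\{\operatorname{rank}C,\ d\}. \tag{4.3}$$

*In particular, for all but finitely many $r_1>0$, every minor of $P$ is nonzero and the cost is revealing.*

*Proof.* Outside a finite set of $\gamma$, the rank of $C$ equals its rank over $\mathbb R(\gamma)$. If that rank is at least $d$, keep $d$ independent rows. Otherwise keep a row basis and append constant rows until the rank is $d$. It thus suffices to show that $C\begin{bmatrix}I\\P\end{bmatrix}$ is invertible, with finitely many exceptions, for $C$ as in Lemma 2.

For indeterminates $t_1,\dots,t_d$, consider

$$\prod_{\varepsilon\in\{\pm1\}^d}\det\big[\,y(\varepsilon_1t_1)\ \cdots\ y(\varepsilon_dt_d)\,\big]^2 .$$

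This is a symmetric polynomial in $t_1^2,\dots,t_d^2$ with coefficients in $\mathbb R[\gamma]$. It is therefore a polynomial in $\gamma$ and the coefficients of $\prod_i(\lambda^2-t_i^2)$. Substituting the coefficients of $\chi$ yields a polynomial $\Pi\in\mathbb R[\gamma]$, which is nonzero by Lemma 2.

Fix $\gamma>0$ with $\Pi(\gamma)\ne0$, and let $t_1,\dots,t_d$ be the stable eigenvalues of $H$. Then $\chi=\prod_i(\lambda^2-t_i^2)$, so the vectors $Ch(t_i)$ are linearly independent. By (4.2) and Theorem B.1, each $h(t_i)$ lies in the complex column space of $\begin{bmatrix}I\\P\end{bmatrix}$. This proves (4.3).

For the minor of $P$ with rows $J$ and columns $J'$, give $C$ the rows $(0,e_j^\top)$ for $j\in J$ and $(e_j^\top,0)$ for $j\notin J'$. For Definition 1, take $C=EF$. Only finitely many matrices $C$ are involved. ∎

*Remark (Coprimality is necessary for (4.3)).* A common root of $\phi$ and $\psi$ is an eigenvalue of $H$ for every $\gamma$. By evenness and Theorem B.1 we may take it to be stable. Let $g$ be its minimal polynomial over $\mathbb R$. Then $g(H)$ has a nonzero kernel vector with entries in $\mathbb R[\gamma]$, and this vector lies in the stable subspace for every $\gamma>0$. Any $C$ of rank $d$ that annihilates it violates (4.3) for all but finitely many $\gamma$.

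## 4.4 Satisfying the Assumption

Assumption 1 involves the remaining weights. We now give a condition on the system alone.

The *graph* of the system has vertex set $[d+p]$, where vertex $d+l$ is input $l$. It has an undirected edge $\{i,j\}$ whenever $(\Theta_\star)_{ij}\ne0$. We call the system *connected* if this graph is connected.

Put $N(\lambda)=[A-\lambda I\ \ B]$. For a set $S$ of $d$ columns, let $\Delta_S(\lambda)$ be the corresponding minor. If $b_1\ne0$, then by Lemma B.2 the column $b_1$ extends to a column basis of $N(\lambda)$ at every $\lambda$. Hence

$$\text{the minors }\Delta_S(\lambda)\text{ with }S\ni d+1\text{ have no common complex root.} \tag{4.4}$$

Our condition asks that one such basis work at $\lambda$ and $-\lambda$ simultaneously.

**Definition 2.** The system is *non-resonant* if, for some numbering of the inputs, the products $\Delta_S(\lambda)\Delta_S(-\lambda)$ with $S\ni d+1$ have no common complex root.

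For a diagonal cost, write $\Gamma=\operatorname{diag}(Q^{-1},R^{-1})=\operatorname{diag}(\gamma_1,\dots,\gamma_{d+p})$. Exchanging the block rows of $\lambda I-H$ and taking the Schur complement of $Q$ gives $\chi=(-1)^d\det Q\cdot\Phi$, where by Cauchy–Binet

$$\Phi=\det\big(N(\lambda)\,\Gamma\,N(-\lambda)^\top\big)=\sum_{|S|=d}\Delta_S(\lambda)\Delta_S(-\lambda)\prod_{j\in S}\gamma_j . \tag{4.5}$$

**Lemma 3** (Irreducibility). *For a connected non-resonant system, $\Phi$ is irreducible in $\mathbb C[\lambda,\gamma_1,\dots,\gamma_{d+p}]$.*

*Proof.* Suppose $\Phi=g_1g_2$ with nonconstant factors. Since $\Phi$ is homogeneous of degree $d$ in the weights, the factors are homogeneous in the weights, with degrees $d_1+d_2=d$. A factor of degree zero would divide every coefficient in (4.5), contradicting non-resonance. So $d_1,d_2\ge1$.

Each weight has degree at most one in $\Phi$, so it occurs in at most one factor. Partition the vertices into $W_1$ and $W_2$ such that $g_a$ involves only weights indexed by $W_a$. Every $S$ with $\Delta_S\not\equiv0$ then satisfies $|S\cap W_a|=d_a$. In particular, $X_a=[d]\cap W_a$ has $d_a\ge1$ elements.

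By Cramer's rule, entry $(j,l)$ of $(A-\lambda I)^{-1}B$ equals $\pm\Delta_S/\Delta_{[d]}$, where $S=([d]\setminus\{j\})\cup\{d+l\}$. This entry vanishes identically when $j$ and $d+l$ lie in different parts. Expanding at $\lambda=\infty$ shows that

$$\operatorname{span}\{A^kb_l:\ k\ge0,\ d+l\in W_a\}\subseteq\mathbb R^{X_a},\qquad a=1,2 .$$

By controllability the two spans add up to $\mathbb R^d$, so both inclusions are equalities. Thus $\mathbb R^{X_a}$ is $A$-invariant and contains the columns of $B$ belonging to $W_a$. No edge joins $W_1$ to $W_2$, which contradicts connectedness. ∎

**Theorem 2** (Fixed system, diagonal cost). *A connected non-resonant system satisfies Assumption 1 for Lebesgue-almost every diagonal cost. Almost every diagonal cost is revealing and makes all minors of $P$ nonzero.*

*Proof.* Write $\Phi=\Phi_0+\gamma_{d+1}\Phi_1$, where $\Phi_0$ and $\Phi_1$ do not involve $\gamma_{d+1}$. Up to the factor $(-1)^d\det Q$, these are $\phi$ and $\psi$. By Lemma 3 they have no common factor.

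A repeated factor of $\Phi_1$ could not involve any weight, because each weight has degree at most one. It would therefore divide every $\Delta_S(\lambda)\Delta_S(-\lambda)$ with $S\ni d+1$. By non-resonance, $\Phi_1$ is squarefree.

Hence $\operatorname{Res}_\lambda(\Phi_0,\Phi_1)$ and $\operatorname{Disc}_\lambda(\Phi_1)$ are nonzero polynomials in the weights other than $\gamma_{d+1}$. Off their zero sets Assumption 1 holds, and Theorem 1 excludes only finitely many values of $\gamma_{d+1}$. The exceptional set of costs is semialgebraic, hence measurable, so it is null by Fubini's theorem. ∎

# 5 Regret Analysis

We now turn identifiability into a regret bound. The probabilistic tools are standard. The new input is the curvature bound (3.2), which replaces the restricted-eigenvalue assumption of Kirschstein (2026).

All limits and $O(\cdot)$ statements in this chapter hold almost surely. Their constants may depend on the system and the sample path.

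## 5.1 Bounding the Estimation Error

Let $\Xi_m=\int_0^{T_m}z\,\mathrm dw^\top$, with columns $\xi_{m,i}$. Then

$$V_m(\tilde\theta_{m,i}-\theta_{\star,i})=\sigma\xi_{m,i}-\theta_{\star,i}. \tag{5.1}$$

**Lemma 4** (Consistency). *If $\Theta_\star\in\mathcal M_s$, then $\Theta_\star\in\mathcal C_m$ for all large $m$, and $\hat\Theta_m\to\Theta_\star$.*

*Proof.* *Epochs without a probe.* For each $a\in\mathbb R^{d+p}$, the stochastic exponential of $\int a^\top z\,\mathrm dw_i$ has mean at most one. Averaging over $a\sim\mathcal N(0,I)$, as in Abbasi-Yadkori et al. (2011), gives

$$\mathbb E\Big[(\det V_m)^{-1/2}\exp\big(\tfrac12\|\xi_{m,i}\|^2_{V_m^{-1}}\big)\Big]\le1 .$$

So $\|\xi_{m,i}\|^2_{V_m^{-1}}>\beta_m$ has probability at most $e^{-m/2}$. By Borel–Cantelli and (5.1), for large $m$,

$$\|\tilde\theta_{m,i}-\theta_{\star,i}\|_{V_m}\le\sigma\sqrt{\beta_m}+\|\theta_{\star,i}\|\le\beta_m .$$

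Thus $\Theta_\star\in\mathcal C_m$. If there is no probe, $\hat\Theta_m$ also lies in $\mathcal C_m$, so its error is at most $1/m$.

*Epochs with a probe.* Measure time from $T_m$, and let $x_\eta$ be the noiseless response to $\eta$ from the zero state. For $v=(v_x,v_u)$ put $g_v=v_x^\top x_\eta+v_u^\top\eta$. At time $l/(p+1)$ the function $g_v$ jumps by $v_{u,l}$, and its $k$-th derivative jumps by $v_x^\top A^{k-1}b_l$ for $k\ge1$. By controllability, some jump is nonzero unless $v=0$.

The entries of $e^{At}$ span a finite-dimensional space of analytic functions. By the jumps and compactness, the squared $L^2[0,1]$ distance from $g_v$ to this space is at least $c\|v\|^2$ for some $c>0$.

During the probe $z=\bar z+\zeta$, where

$$\bar z(t)=\begin{bmatrix}e^{At}x(T_m)+m\,x_\eta(t)\\m\,\eta(t)\end{bmatrix},\qquad \zeta(t)=\begin{bmatrix}\sigma\int_0^te^{A(t-\tau)}\,\mathrm dw(\tau)\\0\end{bmatrix}.$$

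Therefore $\bar W=\int_0^1\bar z\bar z^\top\mathrm dt\succeq cm^2I$, whatever the value of $x(T_m)$.

Given the past, $\bar W^{-1/2}\int\bar z\,\mathrm dw^\top$ is a standard Gaussian matrix. Its norm, $\int\|\zeta\|^2\mathrm dt$ and $\|\int\zeta\,\mathrm dw^\top\|$ can be defined in every epoch. Their laws do not depend on $m$ and have all moments. By Borel–Cantelli, all three are eventually at most $\sqrt m$.

For large $m$, the Gram matrix $W=\int_0^1zz^\top\mathrm dt$ thus satisfies $W\succeq\frac12\bar W-\sqrt m\,I\succeq\frac14\bar W$. This gives $\|W^{-1}\bar W^{1/2}\|=O(1/m)$ and $\|W^{-1}\|=O(1/m^2)$. The least-squares error $\sigma W^{-1}\int(\bar z+\zeta)\,\mathrm dw^\top$ is therefore $O(m^{-1/2})$. ∎

**Lemma 5** (Limiting design). *If $\Theta_\star\in\mathcal M_s$, then $V_m/T_m\to L\Sigma L^\top$.*

*Proof.* Let $x^\circ$ be the trajectory under $K_\star$ with the same noise and initial state. It is a stable Ornstein–Uhlenbeck process, so

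$$\frac1T\int_0^Tx^\circ x^{\circ\top}\mathrm dt\to\Sigma,\qquad \sup_{t\le T}\|x^\circ(t)\|=O(\log T).$$

The difference $e=x-x^\circ$ solves $\dot e=(A+BK_\star)e+B(u-K_\star x)$ with $e(0)=0$. Young's convolution inequality gives

$$\int_0^T\|e\|^2\,\mathrm dt+\int_0^T\|z-Lx^\circ\|^2\,\mathrm dt=O(\mathcal R_T). \tag{5.2}$$

It remains to show that $\mathcal R_T=o(T)$.

During a probe, $\dot e=Ae+B(m\eta-K_\star x^\circ)$. Under feedback, $\dot e=(A+BK_m)e+B(K_m-K_\star)x^\circ$. Both forcing terms are $O(m)$ in epoch $m$. Lemma 4 gives $K_m\to K_\star$, so the matrices $A+BK_m$ are eventually exponentially stable with uniform constants. As a probe lasts one time unit, for large $m$,

$$\|e(t)\|\le c_1\exp\big(-c_2(t-T_m)\big)\,\|e(T_m)\|+O(m),\qquad t\in[T_m,T_{m+1}].$$

Eventually $\|e(T_{m+1})\|\le\frac12\|e(T_m)\|+O(m)$, so $\|x\|=O(m)$ throughout epoch $m$. All probes up to time $T$ therefore contribute $O(\log^3T)$ to the regret.

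Since $K_m\to K_\star$, for every $\delta>0$ the remaining time contributes at most $O(1)+\delta\int_0^T\|x\|^2\mathrm dt$. By (5.2) this integral is $O(T+\mathcal R_T)$. Taking $\delta$ arbitrarily small yields $\mathcal R_T=o(T)$. ∎

## 5.2 The Regret Bound

**Theorem 3** (Logarithmic regret with finitely many probes). *Suppose the cost is revealing, $B$ has full column rank, and $\Theta_\star\in\mathcal M_s$ with $s\le d-1$. Then, almost surely, Algorithm 1 probes finitely often and $\mathcal R_T=O(\log T)$.*

*Proof.* *Probing stops.* By Lemma 5 and (3.2), for large $m$, every $s$-sparse $\theta$ and every $i$,

$$\|\theta-\theta_{\star,i}\|_{V_m}^2\ge\tfrac\kappa2\,2^m\,\|\theta-\theta_{\star,i}\|^2 . \tag{5.3}$$

Lemma 5 also gives $\beta_m=O(m)$. Since eventually $\Theta_\star\in\mathcal C_m$, the diameter of $\mathcal C_m$ is $O(m2^{-m/2})$. This is below $1/m$ for large $m$.

*Regret per epoch.* Let $v=\hat\theta_{m,i}-\theta_{\star,i}$ for large $m$. Optimality in Step 1 and (5.1) give the basic inequality

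$$\|v\|_{V_m}^2\le2\,v^\top(\sigma\xi_{m,i}-\theta_{\star,i}).$$

With (5.3) and the smoothness of the gain, we get $\|K_m-K_\star\|=O\big(2^{-m}(1+\|\Xi_m\|_F)\big)$. By Lemma 5 the state energy in epoch $m$ is $O(2^m)$. The regret of that epoch is thus $O\big(2^{-m}(1+\|\Xi_m\|_F^2)\big)$.

*Summation.* Put $\Xi_0=0$ and $Z_k=\Xi_{k+1}-\Xi_k$. Cauchy–Schwarz gives

$$\|\Xi_m\|_F^2\le\Big(\sum_{k<m}2^{k/2}\Big)\sum_{k<m}2^{-k/2}\|Z_k\|_F^2 .$$

Exchanging the order of summation yields

$$\sum_{m\le M}2^{-m}\|\Xi_m\|_F^2=O\Big(\sum_{k<M}2^{-k}\|Z_k\|_F^2\Big). \tag{5.4}$$

For $k\ge1$, let $Z_k'$ be the stochastic integral $Z_k$ stopped when $\int_{T_k}^t\|z\|^2$ reaches $2^k(1+\operatorname{tr}L\Sigma L^\top)$. By Lemma 5, $Z'_k=Z_k$ for large $k$. By the Burkholder–Davis–Gundy inequality, the variables $2^{-k}\|Z_k'\|_F^2$ have uniformly bounded second moments, conditionally on the past at time $T_k$.

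The strong law for martingale differences shows that (5.4) is $O(M)$. There are $O(\log T)$ epochs before time $T$. ∎

# 6 Examples

We verify the hypotheses for the kinds of systems simulated by Kirschstein (2026), and then show how they can fail.

## 6.1 Synthetic Systems

A *pattern* is a set of positions of $[A\ B]$ whose entries are free, with all other entries zero. We call it controllable if some system with that pattern is controllable. Almost every such system is then controllable. Diagonal positions need not be free.

**Proposition 2** (Random entries). *Fix a connected controllable pattern and any diagonal cost. For almost every system with that pattern, the cost is revealing.*

*Proof.* We first show that almost every system is non-resonant. Regard each $\Delta_S$ as a polynomial in $\lambda$ and the free entries $\vartheta$. It is homogeneous and has degree at most one in each entry.

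*A factor of a nonzero minor is determined, up to a scalar, by its set of monomials.* For a set $X$ of free positions, let $\vartheta^X$ be the product of their entries. The monomial $\vartheta^X(-\lambda)^{d-|X|}$ of $\Delta_S$ can arise from only one bijection $\pi_X:[d]\to S$. This bijection follows $X$ on the rows that $X$ meets and satisfies $\pi_X(i)=i$ on the others. The coefficient is $\operatorname{sgn}\pi_X$.

Suppose $\Delta_S=gg'\ne0$. The factors are homogeneous and involve disjoint sets of entries. Write $g=\sum_Xc_X\vartheta^X(-\lambda)^{\deg g-|X|}$, and fix a set $Y$ that occurs in $g'$. For any $X$ and $X'$ occurring in $g$,

$$c_X/c_{X'}=\operatorname{sgn}\big(\pi_{X'\cup Y}^{-1}\circ\pi_{X\cup Y}\big).$$

The two bijections agree on the rows met by neither $X$ nor $X'$. The other rows are not met by $Y$, so there the bijections are determined by $X$ and $X'$. The ratio is therefore independent of $S$ and $Y$, which proves the claim.

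*Non-resonance.* Suppose an irreducible $g$ of positive degree in $\lambda$ divides every product $\Delta_S(\lambda)\Delta_S(-\lambda)$ with $S\ni d+1$. Put $\bar g(\lambda)=g(-\lambda)$. Each of these minors is divisible by $g$ or by $\bar g$. If both polynomials divide nonzero minors, they are proportional by the claim, since they have the same monomials. In every case, one of them divides all of these minors.

Choose $\vartheta$ such that the system is controllable, $b_1\ne0$, and the leading $\lambda$-coefficient of $g$ is nonzero. The minors then have a common root, contradicting (4.4). So the products are coprime in $\mathbb C(\vartheta)[\lambda]$. By Bézout's identity they have no common root for $\vartheta$ outside a proper algebraic set.

*Fixing the cost.* By Theorem 2 and Fubini's theorem, some diagonal cost is revealing for almost every $\vartheta$. Any two diagonal costs are related by a positive diagonal rescaling of states and inputs. Such a rescaling is a linear bijection of the systems with the given pattern. It multiplies the matrices $EL$ and $EF$ on both sides by invertible diagonal matrices, so it preserves Definition 1. ∎

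In the canonical synthetic ensemble of the thesis, each row has three nonzeros and $B$ has full column rank. Before the columns of $B$ are normalised, the entries have a joint density. Theorem 3 then applies with probability one, under any fixed diagonal cost, whenever $d\ge4$ and the sampled pattern is connected and controllable.

## 6.2 Realistic Systems

Consider an oscillator network with state $x=(q,\dot q)$ and drift given by

$$M_0\,\ddot q+\tau D_0\,\dot q+G_0\,q=B_0u .$$

The mass matrix $M_0$ is positive diagonal, the matrices $D_0$, $G_0$ and $B_0$ are real, and $\tau$ is the damping level.

**Proposition 3** (Oscillator networks). *Suppose the system is connected and controllable at $\tau=0$. Then it is non-resonant at $\tau=0$ and at all but finitely many other $\tau$. At each of these values, almost every diagonal cost is revealing.*

*Proof.* Let $\Omega=\operatorname{diag}(I,-I)$ reverse the velocities. At $\tau=0$ we have $\Omega A\Omega=-A$ and $\Omega B=-B$, so

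$$N(-\lambda)=-\Omega\,N(\lambda)\operatorname{diag}(\Omega,I).$$

Hence $\Delta_S(-\lambda)=\pm\Delta_S(\lambda)$, and non-resonance follows from (4.4).

For general $\tau$, choose $j$ with $B_{j1}\ne0$. Let $f$ be the product in Definition 2 for $S=([d]\setminus\{j\})\cup\{d+1\}$. Its leading coefficient in $\lambda$ is $\pm B_{j1}^2$, which does not depend on $\tau$. Some linear combination $g$ of the products is coprime to $f$ at $\tau=0$. Then $\operatorname{Res}_\lambda(f,g)$ is a polynomial in $\tau$ that is nonzero at $0$.

Off the finitely many roots of this polynomial, the system is non-resonant, and hence controllable by Lemma B.2. Damping only adds edges, so Theorem 2 applies. ∎

**Spring-mass chains.** Take $n\ge3$ masses with arbitrary positive masses and spring constants, which may all be equal. Let the inputs act on distinct masses, one of them at an end of the chain.

By Lemma B.2, controllability could fail only if some $v\ne0$ satisfied $v^\top(\lambda^2M_0+G_0)=0$ and $v^\top B_0=0$. Such a $v$ vanishes at one end, and the tridiagonal recursion makes it vanish everywhere. The chain is therefore controllable. Its rows have at most $4\le d-1$ nonzeros, so Theorem 3 applies for almost every diagonal cost.

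**Power grids.** Linearised swing networks have the form above, so Proposition 3 covers every connected grid whose undamped model is controllable. We have not checked these hypotheses for the IEEE 39-bus data.

**Diffusion networks.** For these, Theorem 1 applies directly with $Q=I$. Let $p=1$, let $A$ be symmetric and negative semidefinite, and let the pair be controllable. The eigenvalues $a_i$ of $A$ then have distinct squares, and the coordinates $c_i$ of $b_1$ in an orthonormal eigenbasis are nonzero. Here $\chi=\det(\lambda^2I-A^2-\gamma b_1b_1^\top)$, so

$$\phi=\prod_i(\lambda^2-a_i^2),\qquad \psi=-\sum_ic_i^2\prod_{j\ne i}(\lambda^2-a_j^2).$$

As a polynomial in $\lambda^2$, $\psi$ alternates in sign at the ordered points $a_i^2$. Its $d-1$ roots lie strictly between them, so Assumption 1 holds. The cost is revealing for all but finitely many control weights.

## 6.3 A Resonant System

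Let $A=\operatorname{diag}(1,-1,2,-2)$ and $B=(1,1,1,1)^\top$. This system is connected and controllable, with two nonzeros per row. Write $K_\star=(k_1,k_2,k_3,k_4)$.

For any diagonal cost, entries $(1,2)$ and $(3,4)$ of the Riccati equation give $k_1k_2=0$ and $k_3k_4=0$. If $k_1$ or $k_3$ vanished, the closed loop would keep an unstable eigenvalue. So $k_2=k_4=0$.

Adding any multiple of $(k_1,0,k_3,0,-1)$ to the first row leaves the closed loop unchanged and stays within $\mathcal M_3$. Thus no diagonal cost is revealing, although by Proposition 2 each diagonal cost is revealing for almost every system with the same pattern. Non-resonance cannot be dropped from Theorem 2.

# 7 Conclusion

## 7.1 Summary

For a controllable system that passes the pole test, excluding finitely many values of one control weight makes the constant optimal gain rule out the same $(d-1)$-sparse alternatives as the finite-horizon gain. If the system is itself that sparse and $B$ has full column rank, it can be learned with finitely many probes and logarithmic regret, almost surely.

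## 7.2 Limitations

We prove that $\kappa$ is positive but give no lower bound, so we make no claim about how regret scales with dimension. The regret bound is asymptotic and pathwise, and it does not bound the expectation. Algorithm 1 searches over supports and assumes continuous observation. For a fixed system, a particular cost such as $Q=I$, $R=I$ may be exceptional. We do not claim that the simple-root condition in Assumption 1 is necessary.

## 7.3 Future Work

- **Quantitative curvature.** A dimension-free lower bound on $\kappa$ for a class of bounded-degree networks would be the first step towards high-dimensional guarantees.
- **Convex estimation.** The LASSO analysis needs curvature on a cone, which (3.2) does not supply. It remains to determine which optimal gains provide it.
- **Discrete time.** An analogue of Theorem 1 would verify controller identifiability for fixed sparse systems in the settings of Liu (2026) and Vignola et al. (2026).
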